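\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\tY}{\widetilde{\mathcal{Y}}}
\newcommand{\tX}{\widetilde{\mathcal{X}}}
\newcommand{\wh}{\widehat}
\newcommand{\dbar}{\bar\partial}
\newcommand{\bn}[1]{\|#1\|_{\mathrm B}}
\DeclareMathOperator{\tr}{tr}
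\DeclareMathOperator{\re}{Re}

\title{Eigensystem Realization from an Optimal Number of\\ Randomized Impulse Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Eigensystem Realization Algorithm (ERA) uses one impulse experiment for each input of a system. A randomized SVD of the block Hankel matrix uses at least one matrix-vector product for each state of the model. We show that far fewer experiments can suffice, and we determine how many are needed. Let $d$ be the effective rank of the Hankel operator at a tolerance $\tau$, and let $\mu\le d$ be its effective multiplicity, a quantity that is controlled by the overlap of the poles. Then $O(\mu+\log(2+d))$ impulse responses of the system and its adjoint, in Gaussian directions chosen in advance, determine the Hankel operator within $15\tau$ in the spectral norm. They yield stable reduced models that are nearly optimal in the Hankel norm, with no assumption on singular value gaps. A matching worst-case lower bound holds for all adaptive randomized procedures. For $n$ modes of bounded overlap, $O(\log n)$ experiments are enough, whatever the numbers of inputs and outputs. The main tool is a new embedding theorem for Gramians, in which $\mu$ and $\log d$ enter as a sum rather than a product.
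\end{abstract}

\section{Introduction}
A linear time invariant system with $m$ inputs and $\ell$ outputs is described in discrete time by
\begin{equation}\label{eq:sys}
x_{i+1}=Ax_i+Bu_i,\qquad y_i=Cx_i,
\end{equation}
where $A\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $C\in\R^{\ell\times n}$. We omit the feedthrough term, which can be absorbed by delaying the output one step. Throughout, the system is stable, that is, $A$ has spectral radius less than one. Its input-output behavior is determined by the Markov parameters $h_i=CA^{i-1}B$, $i\geq1$. An impulse in the direction $\omega\in\R^m$ produces the sequence $(h_i\omega)_i$, and we call this a \emph{forward experiment}. An \emph{adjoint experiment} applies an impulse $\psi\in\R^\ell$ to the system $(A^\top,C^\top,B^\top)$ and produces $(h_i^\top\psi)_i$. It can be carried out with an adjoint solver, or with the system itself if the system is reciprocal ($h_i=h_i^\top$).

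The Eigensystem Realization Algorithm (ERA) \cite{kung} collects all the Markov parameters with $m$ forward experiments, and extracts a model from the singular value decomposition (SVD) of their block Hankel matrix. Minster, Saibaba, Kar and Chakrabortty \cite{minster} made this SVD inexpensive by combining randomized subspace iteration with fast Hankel multiplication. The cost of their method is still proportional to $m\ell$. They therefore also use the tangential variant TERA \cite{tera}, which projects the data onto a few dominant input and output directions. In their power system example, this projection retains $30$ of $50$ inputs and $59$ of $155$ outputs, and yet increases the error in the poles by a factor of about ten. Moreover, the directions are known only after all $m$ experiments have been run. This raises a basic question. How many directions does a system need, and can they be chosen before any data are collected?

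\paragraph{Contributions and Content} We answer this question in terms of two numbers attached to a system and a tolerance $\tau$. One is the usual effective rank $d_\tau$ of the Hankel operator. The other is an \emph{effective multiplicity} $\mu_\tau\le d_\tau$ (Section~\ref{sec:mult}), which stays bounded if the system is close to a model whose resonances have bounded overlap. We prove that the worst-case number of impulse experiments needed for accuracy $O(\tau)$ is of order
\[
\mu_\tau+\log(2+d_\tau).
\]
The upper bound (Theorem~\ref{thm:main}) is attained by a nonadaptive algorithm (Section~\ref{sec:alg}). It tolerates errors in the data, and it does not otherwise depend on $m$, $\ell$, $n$, the length of the records, or any gap or condition number. It gives stable models with nearly optimal Hankel-norm error (Corollary~\ref{cor:models}). The lower bound (Theorem~\ref{thm:lower}) allows adaptive and randomized choices of the directions. The technical core is Theorem~\ref{thm:embed}, which says that this many Gaussian combinations of the inputs preserve the controllability Gramian of any stable system. Section~\ref{sec:example} gives systems of order $n$ for which our algorithm uses $O(\log n)$ experiments, while TERA needs a number of directions, and the randomized SVD a number of products, proportional to $n$.

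\paragraph{Comparison to related work} The randomized versions of ERA in \cite{minster,wang,pelling} take the Markov parameters as given. One could instead obtain each product with the Hankel matrix from an experiment, but the randomized SVD \cite{hmt} needs at least $r$ products for a model of order $r$. Cross approximation \cite{cur} similarly reads $r$ rows and $r$ columns. For an unstructured matrix, a Gaussian sketch with $O(1+d_\tau)$ columns gives accuracy $O(\tau)$; see \cite{cnw}. Our reconstruction formula is the two-sided sketching formula of \cite{tyuc}, and the new point is the size of the sketch. Random excitation of a system and its adjoint was used for model reduction by Yu and Chakravorty \cite{yu}, who work with state snapshots under white noise. Gramians are approximated with a few actuators per time step in \cite{siami}, where the choice of actuators varies in time. In \cite{zhang}, sketching is used inside an adaptive tangential Krylov solver. Exact recovery of linearly parametrized families from very few inputs is studied in \cite{boulle}. We know of no earlier robust guarantee in which the number of impulse experiments is governed by the overlap of the poles.

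The qualitative ancestor of our result is the consequence of the Hautus test \cite{hautus} that generic combinations of the inputs preserve controllability, once their number reaches the largest geometric multiplicity of an eigenvalue. For $\tau\to0$, our $\mu_\tau$ becomes the uniform trace bound used in similarity problems for contractions \cite{kupin}. General noncommutative moment inequalities such as those in \cite{ht} lead to the product of a multiplicity and a logarithm. To obtain the sum we use function theory in the disk, and we credit the ideas involved in Section~\ref{sec:embed}.

\section{Background}
This section fixes notation for Hankel operators (Section~\ref{sec:hankel}), ERA (Section~\ref{sec:era}) and Gaussian sketches (Section~\ref{sec:gauss}). We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,c_0,c_1,\dots$ and the symbols $\lesssim$, $\gtrsim$ refer to positive absolute constants.

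\subsection{Hankel operators}\label{sec:hankel}
The transfer function of \eqref{eq:sys} is $G(z)=\sum_{i\ge1}h_iz^{-i}$. Its Hankel operator acts on square summable sequences of vectors and is given by
\[
\cH=[h_{i+j+1}]_{i,j\ge0}=\cO\cC,\qquad \cO=[CA^i]_{i\ge 0},\qquad \cC=[B,\ AB,\ A^2B,\ \dots].
\]
We denote its singular values by $\sigma_1\ge\sigma_2\ge\cdots$. The operator $\cH^*$ is the Hankel operator of the adjoint system. A constant matrix acts on a block operator block by block. Thus $\cH\Omega$ is the Hankel operator of the sequence $(h_i\Omega)_i$.

Let $S$ be the forward block shift. For $|z|<1$ define the isometries
\[
K_zu=\sqrt{1-|z|^2}\,(u,zu,z^2u,\dots),\qquad S_z=(S-\bar zI)(I-zS)^{-1}.
\]
The second is multiplication by a Blaschke factor. Since $S^*\cH=\cH S$, we have
\begin{equation}\label{eq:shift}
S_zS_z^*+K_zK_z^*=I,\qquad S_z^*\cH=\cH S_{\bar z}.
\end{equation}
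We use two known results.
\begin{itemize}
\item \emph{Hankel-norm approximation} \cite{glover}. The minimum of $\|\cH-\cH_r\|$ over Hankel operators $\cH_r$ of stable systems of order at most $r$ equals $\sigma_{r+1}$. A minimizer can be computed from a realization.
\item \emph{Reproducing kernel thesis} \cite[Theorem 1.1]{treil}. If a Hankel operator $\Gamma$ has one input and any number of outputs, then
\begin{equation}\label{eq:rkt}
\|\Gamma\|^2\le4e\sup_{|z|<1}\|\Gamma K_z\|^2 .
\end{equation}
\end{itemize}
For many inputs, the constant in \eqref{eq:rkt} must grow with their number \cite{nptv}.

\subsection{Eigensystem Realization Algorithm}\label{sec:era}
Suppose that $\cH\approx\wh U\wh Z$, where $\wh U$ has orthonormal columns. ERA forms the model
\begin{equation}\label{eq:era}
\wh A=\wh U^*S^*\wh U,\qquad \wh B=\wh ZK_0,\qquad \wh C=K_0^*\wh U .
\end{equation}
So $\wh B$ is the first block column of $\wh Z$, and $\wh C$ is the first block row of $\wh U$. For records of length $s$ continued by zeros, all these objects are finite matrices. If one zero block row of $\wh U$ is kept, then $\wh A$ is the least squares solution used in \cite{kung,minster}.

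\subsection{Gaussian sketches}\label{sec:gauss}
A \emph{Gaussian sketch} $\Omega\in\R^{m\times k}$ has independent $N(0,1/k)$ entries. The following is a special case of \cite[Corollary 2]{kl}. There is a constant $c$ such that, for $0<\theta<1$, $\beta=c\theta^2k$, and every real matrix $\Sigma$ with $0\preceq\Sigma\preceq I$ and $\tr\Sigma\le\beta$,
\begin{equation}\label{eq:kl}
\mathbb P\big\{\|\Sigma^{1/2}(\Omega\Omega^\top-I)\Sigma^{1/2}\|>\theta\big\}\le3e^{-\beta}.
\end{equation}
For every fixed matrix $F$ we also have $\E\|\Omega^\top F\|_F^2=\|F\|_F^2$ and $\E\|\Omega^\top F\|_F^4\le3\|F\|_F^4$.

\section{Randomized experiments for Eigensystem Realization}
We first define the quantity that determines the number of experiments, and then give the algorithm.

\subsection{Effective multiplicity}\label{sec:mult}
\begin{definition}
For $\tau>0$, let $W=\cH\cH^*+\tau^2I$ and $\Lambda=\cH^*W^{-1}\cH$. Put
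\[
d_\tau=\tr\Lambda=\sum_j\frac{\sigma_j^2}{\sigma_j^2+\tau^2},\qquad
\mu^{\rm in}_\tau(\cH)=\sup_{|z|<1}\tr(K_z^*\Lambda K_z).
\]
We call $d_\tau$ the \emph{effective rank} and $\mu_\tau=\max\{\mu^{\rm in}_\tau(\cH),\mu^{\rm in}_\tau(\cH^*)\}$ the \emph{effective multiplicity}.
\end{definition}

The effective rank counts the significant states. The effective multiplicity counts only those that respond to inputs of one frequency and one decay rate. The definition gives
\begin{equation}\label{eq:scale}
\mu_\tau\le d_\tau\le n,\qquad \mu_{\varepsilon\tau}\le\varepsilon^{-2}\mu_\tau,\qquad d_{\varepsilon\tau}\le\varepsilon^{-2}d_\tau\qquad(0<\varepsilon\le1).
\end{equation}
Completing the square gives
\begin{equation}\label{eq:var}
v^*\Lambda v=\min_w\ \tau^{-2}\|\cH w\|^2+\|v-w\|^2,
\end{equation}
with the minimum at $w=\tau^2(\cH^*\cH+\tau^2I)^{-1}v$.

The effective multiplicity can be bounded from the poles alone. Define the \emph{overlap} of points $\lambda_1,\dots,\lambda_r$ in the unit disk by
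\[
\nu=\sup_{|z|<1}\sum_{j=1}^r\frac{(1-|z|^2)(1-|\lambda_j|^2)}{|1-z\lambda_j|^2}.
\]
This is their Carleson constant. For modes with similar damping, it is comparable to the largest number of modes within one resonance bandwidth.

\begin{proposition}\label{prop:overlap}
Let $G_0$ be a stable system whose poles, counted as the eigenvalues of a minimal realization, have overlap $\nu$. If $G=G_0$, then $\mu_\tau\le\nu$ for all $\tau>0$. If $\max_{|z|=1}\|G(z)-G_0(z)\|_F\le\tau$, then $\mu_\tau\le3\nu+2$.
\end{proposition}

\begin{proof}
Take a minimal realization of $G_0$, of order $r$, with $A_0A_0^\top+B_0B_0^\top=I$. Then $\Pi=\cC_0^*\cC_0$ is an orthogonal projector and $\cH_0(I-\Pi)=0$. For $A_z=(I-zA_0)^{-1}(A_0-\bar zI)$, expanding the product gives $I-A_zA_z^*=(\cC_0K_z)(\cC_0K_z)^*$. By Schur's inequality for the eigenvalues of $A_z$,
\[
\|\Pi K_z\|_F^2=r-\|A_z\|_F^2\le\sum_j\Big(1-\Big|\frac{\lambda_j-\bar z}{1-z\lambda_j}\Big|^2\Big)\le\nu .
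\]
If $G=G_0$, then $\Lambda\preceq\Pi$, so $\mu_\tau^{\rm in}(\cH)\le\nu$. In general, $\mathcal E=\cH-\cH_0$ is a compression of multiplication by $G-G_0$. The columns of $K_z$ correspond to one scalar function of unit norm times the coordinate vectors. Hence $\|\mathcal E\|\le\tau$ and $\|\mathcal EK_z\|_F\le\tau$. The choice $w=v-\Pi v$ in \eqref{eq:var} gives $v^*\Lambda v\le2\tau^{-2}\|\mathcal Ev\|^2+3\|\Pi v\|^2$. Now sum over the columns $v$ of $K_z$. The same argument applies to the adjoint system.
\end{proof}

\subsection{Sketched ERA}\label{sec:alg}
TERA projects onto its directions and discards the complementary part of the system. Algorithm~\ref{alg} treats the directions as measurements, and reconstructs the response between all inputs and all outputs. The matrices $\wh A$ and $\wh C$, and hence the poles and mode shapes, use only the forward experiments.

\begin{algorithm}[ht]
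\caption{Sketched ERA}\label{alg}
\begin{algorithmic}[1]
\REQUIRE tolerance $\tau$, record length $s$, numbers of experiments $k$ and $k'$
\STATE Draw independent Gaussian sketches $\Omega\in\R^{m\times k}$ and $\Psi\in\R^{\ell\times k'}$.
\STATE Record $h_i\Omega$ and $\Psi^\top h_i$ for $i\le s$, using $k$ forward and $k'$ adjoint experiments. Let $\tY$ and $\tX$ be the Hankel operators of these records, continued by zeros.
\STATE Compute the part $\wh U\wh\Sigma\wh V^*$ of the SVD of $\tY$ with singular values greater than $3\tau$. Let $\wh r$ be its rank.
\STATE Set $\wh Z=(\Psi^\top\wh U)^\dagger\tX$. Return $\wh\cH=\wh U\wh Z$ in factored form, and the model \eqref{eq:era}.
\end{algorithmic}
\end{algorithm}

\paragraph{Computational cost} The records consist of $s(k\ell+k'm)$ numbers, compared with $sm\ell$ for ERA. The matrix in step 3 is block Hankel, so the multiplication of \cite{minster} applies to it at a cost of $O(k\ell s\log s)$ per vector. Our analysis treats this SVD as exact. After it, the model \eqref{eq:era} takes $O(s\wh rk'(m+\ell)+s\wh r^2(k'+\ell))$ operations. Table~\ref{tab} compares the numbers of experiments.

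\begin{table}[ht]
\centering
\begin{tabular}{l|c}
Method & Experiments\\ \hline
ERA, TERA, and the algorithms of \cite{minster} & $m$\\
Randomized SVD of rank $r$, one experiment per product & at least $r$\\
Algorithm~\ref{alg} & $O(\mu_\tau+\log(2+d_\tau))$
\end{tabular}
\caption{Numbers of experiments at a fixed failure probability. The last two methods use the adjoint.}\label{tab}
\end{table}

\section{Error Analysis}
We state the main result and deduce it from the embedding theorem in Section~\ref{sec:main}. The embedding theorem is proved in Section~\ref{sec:embed}, and the reduced models are treated in Section~\ref{sec:models}.

\subsection{Background and assumptions}
\begin{assumption}\label{ass}
The data satisfy the following conditions.
\begin{enumerate}
\item[A1.] Independence: $\Psi$ is independent of the pair $(\Omega,\tY)$.
\item[A2.] Accuracy of the records: $\|\tY-\cH\Omega\|\le\tau$ and $\|\tX-\Psi^\top\cH\|\le\tau$.
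\end{enumerate}
\end{assumption}
Condition A2 covers both measurement errors and the truncation to $s$ samples. It holds trivially for exact records if $h_i=0$ for $i>s$. If A2 holds only with some probability, its failure probability is added to the one stated below.

The second sketch must act well on both $\cH$ and $\tY$. The next lemma shows that appending $\tY$ to $\cH$ increases the multiplicity by only $O(k)$. After interleaving the columns, $[\cH,\ \tY]$ is again a Hankel operator.

\begin{lemma}\label{lem:append}
Let $\tY$ be the Hankel operator of a stable system with $k$ inputs, and suppose that $\tY\tY^*\preceq5W$. Then $\cF=[\cH,\ \tY]$ satisfies $\mu_\tau^{\rm in}(\cF^*)\le\mu_\tau^{\rm in}(\cH^*)+5k$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:var} to $\cF^*$ with the vector $w=\tau^2W^{-1}v$, which is the minimizer for $\cH^*$. Summing over the columns $v$ of $K_z$ reduces the claim to $\tau^2\|K_z^*W^{-1}\tY\|_F^2\le5k$.

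The ranges of $W^{1/2}S_z$ and $W^{-1/2}K_z$ are orthogonal complements. Adding the projectors onto them gives
\[
W^{-1}=S_z(S_z^*WS_z)^{-1}S_z^*+W^{-1}K_z(K_z^*W^{-1}K_z)^{-1}K_z^*W^{-1}.
\]
We have $S_z^*WS_z\preceq W$ by \eqref{eq:shift}, and $K_z^*W^{-1}K_z\preceq\tau^{-2}I$. Therefore
\[
\tau^2W^{-1}K_zK_z^*W^{-1}\preceq W^{-1}-S_zW^{-1}S_z^*.
\]
Using \eqref{eq:shift} for $\tY$, we conclude that
\[
\tau^2\|K_z^*W^{-1}\tY\|_F^2\le\|W^{-1/2}\tY\|_F^2-\|W^{-1/2}\tY S_{\bar z}\|_F^2=\|W^{-1/2}\tY K_{\bar z}\|_F^2\le5k .\qedhere
\]
\end{proof}

\subsection{Main result}\label{sec:main}
\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ such that the following holds for every stable system, every $\tau>0$ and every $0<p\le1/2$. Let
\[
k\ge c_0\Big(\mu_\tau+\log\frac{1+d_\tau}{p}\Big),\qquad k'\ge c_0k .
\]
Under Assumption~\ref{ass}, with probability at least $1-p$, the output of Algorithm~\ref{alg} satisfies
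\[
\|\cH-\wh\cH\|\le15\tau,\qquad \wh r\le\#\{j:\sigma_j>\tau\}.
\]
\end{theorem}

The rank $\wh r$ can be exponentially larger than the number of experiments. The reason is that one response supplies many columns of $\cH\Omega$ through its time shifts. These columns all contain the same random direction, so they are strongly dependent. The following theorem shows that they nevertheless form a good sketch.

\begin{theorem}\label{thm:embed}
Let $\cH$ be the Hankel operator of a stable system, and let $W=\cH\cH^*+\tau^2I$ with $\tau>0$. Let $T$ be a fixed real operator with $T^*WT\preceq I$ and $\|\cH^*T\|_F^2\le d$. Let $0<\varepsilon,p\le1/2$, and let $\Omega$ be a Gaussian sketch with
\[
k\ge c_1\Big(\frac{\mu_\tau^{\rm in}(\cH)}{\varepsilon^{6}}+\frac1{\varepsilon^2}\log\frac{1+d}{\varepsilon p}\Big)
\]
columns. Then, with probability at least $1-p$,
\[
\|T^*\cH(\Omega\Omega^\top-I)\cH^*T\|\le\varepsilon .
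\]
In particular, for $T=W^{-1/2}$ and $d=d_\tau$, the operator $\cY=\cH\Omega$ satisfies
\begin{equation}\label{eq:spectral}
(1-\varepsilon)W\preceq\cY\cY^*+\tau^2I\preceq(1+\varepsilon)W .
\end{equation}
\end{theorem}

For fixed $\varepsilon$, two familiar results are extreme cases. If $A=0$, then $\mu_\tau=d_\tau$, and we recover the Gaussian subspace embedding. If $A$ is diagonal with widely separated poles, then $\mu_\tau\le2$, and we recover the Johnson--Lindenstrauss lemma \cite{jl} for the rows of $B$. Only $\varepsilon=1/2$ and $\varepsilon=1/4$ are used below.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use Theorem~\ref{thm:embed} three times, each with failure probability $p/3$.

\textbf{1. The forward sketch.} By \eqref{eq:spectral} with $\varepsilon=1/2$ and by A2,
\begin{equation}\label{eq:fwd}
\tY\tY^*\preceq(\sqrt{3/2}+1)^2W\preceq5W,\qquad W\preceq4\tY\tY^*+6\tau^2I .
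\end{equation}
If $\sigma_j\le\tau$, then $\sigma_j(\cY)^2\le2\tau^2$ by \eqref{eq:spectral}, and so $\sigma_j(\tY)<3\tau$. This proves the bound on $\wh r$, and shows that $\wh r\le2d_\tau$.

Put $P=\wh U\wh U^*$ and $\cR=(I-P)\cH$. Since $\|(I-P)\tY\|\le3\tau$, the second inequality in \eqref{eq:fwd} gives $\|(I-P)W^{1/2}\|^2\le42\tau^2$. It also gives $\|\wh\Sigma^{-1}\wh U^*W^{1/2}\|^2\le4+6/9$. The operator $W^{-1/2}\cH$ is a contraction with squared Frobenius norm $d_\tau$. Hence
\begin{equation}\label{eq:res}
\|\cR\|^2\le42\tau^2,\qquad\|\cR\|_F^2\le42\tau^2d_\tau,\qquad\|\wh\Sigma^{-1}\wh U^*\cH\|^2\le5 .
\end{equation}

\textbf{2. The adjoint sketch.} Condition on a pair $(\Omega,\tY)$ for which step 1 holds. Let $\cF=[\cH,\ \tY]$ and
\[
T_1=\frac1{\sqrt2}\begin{bmatrix}0\\ \wh V\wh\Sigma^{-1}\end{bmatrix},\qquad
T_2=\frac1{7\tau}\begin{bmatrix}I\\ -\wh V\wh\Sigma^{-1}\wh U^*\cH\end{bmatrix}.
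\]
Then $\cF T_1=\wh U/\sqrt2$ and $\cF T_2=\cR/(7\tau)$. By step 1, both operators satisfy $\|\cF T_i\|^2+\tau^2\|T_i\|^2\le1$ and $\|\cF T_i\|_F^2\le d_\tau$. Lemma~\ref{lem:append} gives $\mu_\tau^{\rm in}(\cF^*)\le\mu_\tau+5k$. By A1, we may apply Theorem~\ref{thm:embed} to $\cF^*$, $T_i$ and $\Psi$ with $\varepsilon=1/4$. The result is
\[
\|\wh U^*\Psi\Psi^\top\wh U-I\|\le\tfrac12,\qquad\|\Psi^\top\cR\|^2\le\big(42+\tfrac{49}4\big)\tau^2\le(8\tau)^2 .
\]

\textbf{3. Finishing the proof.} The matrix $\Psi^\top\wh U$ has full column rank, and its pseudoinverse has norm at most $\sqrt2$. Since $\cH=\wh U\wh U^*\cH+\cR$,
\begin{equation}\label{eq:Z}
\|\wh Z-\wh U^*\cH\|=\big\|(\Psi^\top\wh U)^\dagger\big(\Psi^\top\cR+\tX-\Psi^\top\cH\big)\big\|\le9\sqrt2\,\tau .
\end{equation}
The ranges of $\wh U$ and $\cR$ are orthogonal. Thus $\|\cH-\wh\cH\|^2\le(42+162)\tau^2\le(15\tau)^2$.
\end{proof}

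\subsection{Accuracy of the sketched Gramian}\label{sec:embed}
We now prove Theorem~\ref{thm:embed}. Each state $x$ corresponds to a holomorphic function $f_x$ with values in $\C^m$, and we must show that $\Omega^\top$ nearly preserves the norms of all these functions at once. We will represent $f_x$ by vectors that lie in small ellipsoids, where the ellipsoids do not depend on $x$. Inequality \eqref{eq:kl} can then be applied to one ellipsoid at a time.

The use of Brownian motion for estimates in the disk follows Varopoulos \cite{varopoulos}. Step 3 below was suggested by weighted derivative estimates in scalar model spaces \cite{cohn}. The weight in step 5 is in the spirit of Jones's solution of the $\dbar$ equation \cite{jones}.

\paragraph{Families of small width} Let $\omega$ range over a $\sigma$-finite measure space, and let $v_x(\omega)\in\C^m$ depend linearly on $x\in\R^n$. All functions of $\omega$ are taken to be measurable. We say that $v$ has \emph{width} at most $\gamma$ if there are matrices $\Sigma(\omega)\succeq0$ of trace at most one, independent of $x$, and scalars $\xi_x(\omega)\ge0$, such that
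\[
v_x(\omega)v_x(\omega)^*\preceq\xi_x(\omega)^2\,\Sigma(\omega),\qquad\int\xi_x(\omega)^2\,d\omega\le\gamma\qquad(\|x\|\le1).
\]
For example, let $v_x=Q\eta_x$, with $Q(\omega)$ independent of $x$. Taking $\Sigma=QQ^*/\|Q\|_F^2$ shows that $v$ has width at most $\sup_{\|x\|\le1}\int\|Q\|_F^2\|\eta_x\|^2d\omega$. A sum of two families of widths $\gamma_1$ and $\gamma_2$ has width at most $4(\gamma_1+\gamma_2)$, as one sees by averaging their matrices $\Sigma$.

\begin{lemma}\label{lem:width}
Suppose that $v$ has width at most $\gamma$, and that $\int\|v_x\|^2d\omega\le\alpha$ for $\|x\|\le1$. Let $L\in\R^{n\times N}$ be a contraction and $0<\theta<1$. With probability at least $1-6N\theta^{-1}e^{-c\theta^2k/2}$, every $x=Ly$ with $\|y\|\le1$ satisfies
\[
\int\big|\,\|\Omega^\top v_x\|^2-\|v_x\|^2\big|\,d\omega\le2\theta\alpha+\frac{2\gamma}{c\theta k}.
\]
\end{lemma}

\begin{proof}
Let $\beta=c\theta^2k$. Fix $\omega$ and put $\Sigma_0=\re\Sigma(\omega)$, where the real part is taken entrywise. The matrix $\Sigma_1=\Sigma_0(\Sigma_0+\beta^{-1}I)^{-1}$ has norm at most one and trace at most $\beta$. Call $\omega$ \emph{bad} if the event in \eqref{eq:kl} occurs for $\Sigma_1$.

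Let $u$ be the real or imaginary part of $v_x(\omega)$. Then $uu^\top\preceq\xi_x^2\Sigma_0$. So $u$ is in the range of $\Sigma_0$, and
\[
u^\top\Sigma_1^\dagger u=\|u\|^2+\beta^{-1}u^\top\Sigma_0^\dagger u\le\|u\|^2+\beta^{-1}\xi_x^2 .
\]
If $\omega$ is not bad, the integrand in the lemma is therefore at most $\theta(\|v_x\|^2+2\beta^{-1}\xi_x^2)$. Such points contribute at most $\theta\alpha+2\theta\gamma/\beta$.

Let $F(\omega)$ be the matrix of the map $y\mapsto v_{Ly}(\omega)$, so that $\int\|F\|_F^2d\omega\le N\alpha$. For all $y$ at once, the bad points contribute at most
\[
X=\int\mathbf 1_{\{\omega\text{ bad}\}}\big(\|\Omega^\top F\|_F^2+\|F\|_F^2\big)\,d\omega .
\]
By Fubini's theorem, the Cauchy--Schwarz inequality and \eqref{eq:kl}, we have $\E X\le6e^{-\beta/2}N\alpha$. Markov's inequality gives $X\le\theta\alpha$ with the stated probability.
\end{proof}

\paragraph{Brownian motion} Let $z_t$ be a complex Brownian motion started at $0$, with $\E|z_t|^2=t$. Its generator is $\partial\dbar$. Let $t_*$ be its exit time from the unit disk. Expectation over the path is written $\E_{\rm B}$, and does not involve $\Omega$. For a function $F$ that is smooth on the closed disk, put
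\[
\bn F^2=\E_{\rm B}\int_0^{t_*}\|F(z_t)\|^2dt,\qquad\|F\|_{L^2}^2=\frac1{2\pi}\int_0^{2\pi}\|F(e^{i\vartheta})\|^2d\vartheta .
\]
If $F$ is holomorphic, It\^o's formula gives
\begin{equation}\label{eq:LP}
\|F\|_{L^2}^2=\|F(0)\|^2+\bn{F'}^2 .
\end{equation}
The same holds for antiholomorphic $F$, with $\dbar F$ in place of $F'$.

\begin{proof}[Proof of Theorem~\ref{thm:embed}]
Write $\mu=\mu_\tau^{\rm in}(\cH)$. We may assume $\cH\ne0$, so that $\mu>0$. Let $0<\theta\le1/2$. We show that the error is $\lesssim\theta$ when $k$ is at least a sufficiently large multiple of
\[
\theta^{-6}\mu+\theta^{-2}\log\frac{1+d}{\theta p}.
\]
Taking $\theta$ to be a small multiple of $\varepsilon$ then proves the theorem.

\textbf{1. Choosing coordinates.} Start with a minimal realization in which $\cO$ is an isometry, so that $\|A\|\le1$. The matrix $W_0=\cC\cC^*+\tau^2I$ satisfies $W\cO=\cO W_0$ and
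\[
W_0-AW_0A^\top=BB^\top+\tau^2(I-AA^\top)\succeq BB^\top .
\]
Replace $(A,B,C)$ by $(W_0^{-1/2}AW_0^{1/2},\,W_0^{-1/2}B,\,CW_0^{1/2})$. In these coordinates
\[
AA^\top+BB^\top\preceq I,\qquad\cC^*\cC=\Lambda,\qquad\cO\cO^*\preceq W .
\]
Thus $\cH^*T=\cC^*L$, where $L=\cO^*T$ is a contraction. By the polar decomposition, we may replace $L$ by the $n\times n$ contraction $(LL^*)^{1/2}$ without changing the norms in the theorem. The sequence $\cC^*x$ consists of the Taylor coefficients of
\[
f_x(z)=B^\top(I-zA^\top)^{-1}x .
\]
We must therefore bound $\big|\,\|\Omega^\top f_x\|_{L^2}^2-\|f_x\|_{L^2}^2\big|$ for $x=Ly$ with $\|y\|\le1$. In steps 2--5, $x$ is any vector with $\|x\|\le1$. We omit the subscript $x$. All vector functions constructed there are linear in $x$, and all matrix functions are independent of $x$.

\textbf{2. A lossless completion.} Since $[A,\ B]$ is a contraction, there are real matrices $C_1,D_1$ such that
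\[
\mathcal U=\begin{bmatrix}A&B\\C_1&D_1\end{bmatrix}
\]
has orthonormal columns. Define
\[
\Theta(z)=D_1^\top+zB^\top(I-zA^\top)^{-1}C_1^\top,\qquad M=I-\Theta\Theta^*,\qquad g(z)=\bar zC_1(I-\bar zA)^{-1}x .
\]
These functions are smooth on the closed disk. For $u\in\C^m$, let $v=(I-\bar zA)^{-1}Bu$. Then $\mathcal U(\bar zv,u)=(v,\Theta(z)^*u)$. Comparing norms gives $u^*M(z)u=(1-|z|^2)\|v\|^2$. Hence
\begin{equation}\label{eq:M}
0\preceq M\preceq I,\qquad\tr M(z)=\|\cC K_{\bar z}\|_F^2\le\mu\quad(|z|<1),\qquad M(z)=0\quad(|z|=1).
\end{equation}
Now let $|z|=1$ and $w=\bar z(I-\bar zA)^{-1}x$. Then $\mathcal U(w,0)=(zw-x,g(z))$. Since $\mathcal U$ preserves the inner product of $(w,0)$ with $(\bar zv,u)$, we get $v^*x=u^*\Theta(z)g(z)$. Also $v^*x=u^*f(z)$. Thus
\begin{equation}\label{eq:bdry}
f=\Theta g\quad\text{on the unit circle}.
\end{equation}
The identity $A^\top A+C_1^\top C_1=I$ gives $\|g\|_{L^2}=\|x\|$. Since $g(0)=0$, we have $\|f\|_{L^2}\le\|g\|_{L^2}=\bn{\dbar g}\le1$.

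We record two consequences of \eqref{eq:M} and of the identity $\partial\dbar\tr M=-\|\Theta'\|_F^2$. First, for holomorphic or antiholomorphic $F$,
\begin{equation}\label{eq:carleson}
\E_{\rm B}\int_0^{t_*}\|\Theta'(z_t)\|_F^2\,\|F(z_t)\|^2dt\le e\mu\|F\|_{L^2}^2 .
\end{equation}
This is Uchiyama's lemma \cite[Lemma 2.5]{treil}. It follows by integrating the inequality $\partial\dbar(e^\chi\|F\|^2)\ge(\partial\dbar\chi)\|F\|^2$, where $\chi=1-\tr M/\mu$ takes values in $[0,1]$.

Second, let $\Phi_t=\int_t^{t_*}\|\Theta'(z_{t'})\|_F^2dt'$ for $t\le t_*$, and let $\E_t$ denote expectation given the path up to time $t$. It\^o's formula gives $\E_t\Phi_t=\tr M(z_t)$. Since $\Phi_t^2=2\int_t^{t_*}\|\Theta'(z_{t'})\|_F^2\Phi_{t'}dt'$, it follows that
\begin{equation}\label{eq:Phi}
\E_t\Phi_t\le\mu,\qquad\E_t\Phi_t^2\le2\mu^2 .
\end{equation}

\textbf{3. An energy identity.} Put $\varrho=1-\theta^2$ and
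\[
J=I-\varrho\Theta\Theta^*=\theta^2I+\varrho M,\qquad\phi=J^{-1}(f-\Theta g),
\]
\[
q=g-\varrho\Theta^*\phi,\qquad\psi=\dbar g-\varrho(\Theta')^*\phi .
\]
By \eqref{eq:bdry}, $\phi$ vanishes on the circle. The definitions give
\[
f=\phi+\Theta q,\qquad\partial q=-\varrho\Theta^*\partial\phi,\qquad\dbar q=\psi-\varrho\Theta^*\dbar\phi .
\]
Apply $\partial$ to the first equation, and then apply $\dbar$ to the result. This yields
\begin{align}
f'&=\Theta'q+J\partial\phi,\label{eq:first}\\
J\,\partial\dbar\phi&=\varrho\Theta(\Theta')^*\partial\phi-\Theta'\dbar q.\label{eq:second}
\end{align}
For any smooth positive definite $J$ and any smooth $\phi$, the product rule gives
\[
\partial\dbar(\phi^*J\phi)=\|J^{1/2}\partial\phi\|^2+\|J^{1/2}\dbar\phi\|^2+2\re\big(\phi^*\partial\dbar(J\phi)\big)-\phi^*(\partial\dbar J)\phi .
\]
Here $\partial\dbar(J\phi)=-\Theta'\dbar g$ and $\partial\dbar J=-\varrho\Theta'(\Theta')^*$. So the last two terms add up to $\varrho^{-1}(\|\psi\|^2-\|\dbar g\|^2)$. Integrate along the path and take expectations. Since $\phi(z_{t_*})=0$,
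\begin{equation}\label{eq:energy}
\|J(0)^{1/2}\phi(0)\|^2+\bn{J^{1/2}\partial\phi}^2+\bn{J^{1/2}\dbar\phi}^2+\varrho^{-1}\bn\psi^2=\varrho^{-1}\bn{\dbar g}^2\le2 .
\end{equation}

\textbf{4. Splitting the derivative.} By \eqref{eq:first},
\[
f'=a+b,\qquad a=\Theta'q+\varrho M\partial\phi,\qquad b=\theta^2\partial\phi .
\]
Since $J\succeq\theta^2I$, \eqref{eq:energy} gives $\bn b^2\le2\theta^2$. By \eqref{eq:LP}, $\bn a\le2$.

Regard $a$ as a family on the disk, with the measure that defines $\bn\cdot$. We have $\|q\|\le\theta^{-2}(\|f\|+2\|g\|)$ pointwise. By \eqref{eq:carleson}, the family $\Theta'q$ has width $\lesssim\mu\theta^{-4}$. The other term of $a$ is $M^{1/2}(\varrho M^{1/2}\partial\phi)$. It has width at most $2\mu$, by \eqref{eq:M}, \eqref{eq:energy} and $\varrho^2M\preceq J$. Hence $a$ has width $\lesssim\mu\theta^{-4}$.

The constant term $f(0)=B^\top x$ is a family on a one-point space. It has width at most $\|B\|_F^2=\tr M(0)\le\mu$.

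\textbf{5. The remainder.} Although $b$ is small, $\|\Omega\|$ can be large, so $\Omega^\top b$ needs a separate argument. Define a family on the space of paths by
\[
\zeta=-\theta^2\int_0^{t_*}\partial\dbar\phi(z_t)\,dt
=\theta^2\Big(\phi(0)+\int_0^{t_*}\partial\phi(z_t)\,dz_t+\int_0^{t_*}\dbar\phi(z_t)\,d\bar z_t\Big).
\]
The second expression is It\^o's formula, and its three terms are orthogonal. Thus, for every constant matrix $R$,
\[
\E_{\rm B}\|R\zeta\|^2=\theta^4\big(\|R\phi(0)\|^2+\bn{R\,\partial\phi}^2+\bn{R\,\dbar\phi}^2\big).
\]
Taking $R=I$ and $R=\Omega^\top$ gives
\begin{equation}\label{eq:zeta}
\E_{\rm B}\|\zeta\|^2\le2\theta^2,\qquad\bn{\Omega^\top b}^2\le\E_{\rm B}\|\Omega^\top\zeta\|^2 .
\end{equation}
We claim that $\zeta$ has width $\lesssim\mu\theta^{-2}$. By \eqref{eq:second}, $\zeta=\int_0^{t_*}Q(z_t)\eta(z_t)dt$, where
\[
Q=\theta^2J^{-1}\big[-\varrho\Theta(\Theta')^*,\ \ \Theta'\big],\qquad\eta=\begin{bmatrix}\partial\phi\\ \dbar q\end{bmatrix}.
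\]
Here $\|Q\|_F^2\le2\|\Theta'\|_F^2$, and $\bn\eta^2\lesssim\theta^{-2}$ by \eqref{eq:energy}. Introduce the weight $w_t=1+\Phi_t/\mu$. On each path, the Cauchy--Schwarz inequality gives $\zeta\zeta^*\preceq\xi^2\Sigma$, where
\[
\Sigma=\frac1{2\mu}\int_0^{t_*}\frac{Q(z_t)Q(z_t)^*}{w_t^2}\,dt,\qquad\xi^2=2\mu\int_0^{t_*}w_t^2\|\eta(z_t)\|^2dt .
\]
The matrix $\Sigma$ depends on the path but not on $x$. Since $d\Phi_t=-\|\Theta'(z_t)\|_F^2dt$,
\[
\tr\Sigma\le\frac1\mu\int_0^\infty\frac{d\Phi}{(1+\Phi/\mu)^2}=1 .
\]
By \eqref{eq:Phi}, $\E_tw_t^2\le5$. Hence $\E_{\rm B}\xi^2\le10\mu\bn\eta^2\lesssim\mu\theta^{-2}$, as claimed.

\textbf{6. The large singular values.} The operator $\cC^*L$ is a contraction with squared Frobenius norm at most $d$. Let $\mathcal V\subset\R^n$ be spanned by its right singular vectors whose squared singular values exceed $p\theta^4/(1+d)$. Its dimension $N$ is at most $(1+d)^2/(p\theta^4)$.

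Apply Lemma~\ref{lem:width}, with $L$ restricted to $\mathcal V$, to the three families $f(0)$, $a$ and $\zeta$. By the choice of $k$, the total failure probability is at most $p/2$. Outside this event, for all $x=Ly$ with $y\in\mathcal V$ and $\|y\|\le1$,
\begin{gather*}
\big|\,\|\Omega^\top f(0)\|^2-\|f(0)\|^2\big|+\big|\,\bn{\Omega^\top a}^2-\bn a^2\big|\lesssim\theta+\frac{\mu}{\theta^5k}\lesssim\theta,\\
\bn{\Omega^\top b}^2\le\E_{\rm B}\|\Omega^\top\zeta\|^2\lesssim\theta^2+\frac\mu{\theta^3k}\lesssim\theta^2 .
\end{gather*}
So $\bn a$ and $\bn{\Omega^\top a}$ are $\lesssim1$, while $\bn b$ and $\bn{\Omega^\top b}$ are $\lesssim\theta$. Substituting $f'=a+b$ into \eqref{eq:LP}, for both $f$ and $\Omega^\top f$, gives
\begin{equation}\label{eq:head}
\big|\,\|\Omega^\top f_{Ly}\|_{L^2}^2-\|f_{Ly}\|_{L^2}^2\big|\lesssim\theta\qquad(y\in\mathcal V,\ \|y\|\le1).
\end{equation}

\textbf{7. The small singular values.} Let $F$ be the restriction of $\cC^*L$ to $\mathcal V^\perp$, and let $\Delta=FF^*$, with $m\times m$ blocks $\Delta_{ij}$. Then
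\[
\Delta\preceq\Lambda,\qquad\|\Delta\|\le\theta^2,\qquad\|\Delta\|_F^2\le p\theta^4 .
\]
The mean of $\Omega^\top\Delta\Omega$ is $k^{-1}[\tr\Delta_{ij}]\otimes I_k$. To bound it, let $\Gamma$ be the single-input Hankel operator with blocks $\operatorname{vec}(C_1A^{i+j}B)$. Since $\sum_i(A^\top)^iC_1^\top C_1A^i=I$, we have $\Gamma^*\Gamma=[\tr\Lambda_{ij}]$. In particular $\|\Gamma K_z\|^2=\tr(K_z^*\Lambda K_z)\le\mu$. By \eqref{eq:rkt}, the mean has norm at most $4e\mu/k$.

Each of the $k^2$ entries of $\Omega^\top\Delta_{ij}\Omega$ has variance at most $2\|\Delta_{ij}\|_F^2/k^2$. Thus the expected squared Frobenius distance of $\Omega^\top\Delta\Omega$ from its mean is at most $2p\theta^4$. With probability at least $1-p/2$, therefore,
\[
\|\Omega^\top F\|^2\le4e\mu/k+2\theta^2\lesssim\theta^2 .
\]

\textbf{8. Finishing the proof.} Write a unit vector as $y=y_1+y_2$, with $y_1\in\mathcal V$ and $y_2\in\mathcal V^\perp$. By \eqref{eq:head}, both $f_{Ly_1}$ and $\Omega^\top f_{Ly_1}$ have norm $\lesssim1$. By step 7, both $f_{Ly_2}$ and $\Omega^\top f_{Ly_2}$ have norm $\lesssim\theta$. Expanding the squares extends \eqref{eq:head} to $y$.
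\end{proof}

\subsection{Stability and reduced models}\label{sec:models}
The operator $\wh\cH$ need not be Hankel. We now convert its error bound into bounds for state-space models. Let $\mathbb H_s$ be the linear space of Hankel operators of real sequences that vanish after the $s$th term.

\begin{corollary}\label{cor:models}
Under the hypotheses of Theorem~\ref{thm:main}, the following hold with probability at least $1-p$.
\begin{enumerate}
\item[(a)] The model \eqref{eq:era} is stable, and
\[
\Big(\sum_{i\ge1}\|h_i-\wh C\wh A^{i-1}\wh B\|_F^2\Big)^{1/2}\le20\tau\sqrt{d_\tau}.
\]
\item[(b)] Suppose that $s$ is so large that $\cH$ is within $\tau$ of $\mathbb H_s$. Let $\cH'$ minimize $\|\cH'-\wh\cH\|$ over $\mathbb H_s$, which is a finite semidefinite program. For every $r$, an optimal Hankel-norm approximation $\cH_r$ of $\cH'$ is the Hankel operator of a stable model of order at most $r$, and
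\[
\|\cH-\cH_r\|\le\sigma_{r+1}+62\tau .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The matrix $\wh A$ is a contraction. If $\wh Av=\lambda v$ with $|\lambda|=1$, then $\|PS^*\wh Uv\|=\|\wh Uv\|$. This forces $S^*\wh Uv=\lambda\wh Uv$. A square summable sequence with this property is zero, so $\wh A$ is stable.

The error bound is of the type given by Kung \cite{kung}. Let $X_j$ be block column $j$ of $\cH$, and let $E_j=X_j-\wh U\wh A^j\wh B$. Then $K_0^*E_j$ is the error in $h_{j+1}$. Moreover, $PE_{j+1}=PS^*E_j$ and $(I-P)E_j=(I-P)X_j$. Therefore
\[
\|K_0^*E_j\|_F^2=\|E_j\|_F^2-\|S^*E_j\|_F^2\le\|(I-P)X_j\|_F^2+\|PE_j\|_F^2-\|PE_{j+1}\|_F^2 .
\]
The sum over $j\ge0$ is at most $\|\cR\|_F^2+\|PE_0\|_F^2$. By \eqref{eq:res} and \eqref{eq:Z}, this is at most $42\tau^2d_\tau+162\tau^2\wh r\le366\tau^2d_\tau$.

(b) We have $\|\cH'-\wh\cH\|\le16\tau$, so $\|\cH'-\cH\|\le31\tau$. Hence $\|\cH'-\cH_r\|=\sigma_{r+1}(\cH')\le\sigma_{r+1}+31\tau$, and the triangle inequality gives the claim.
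\end{proof}

Suppose that $\sigma=\sigma_{r+1}>0$ and $0<\varepsilon\le1$, and take $\tau=\varepsilon\sigma/62$. By \eqref{eq:scale}, part (b) gives a model whose error is within a factor $1+\varepsilon$ of the best possible at order $r$, from
\[
O\Big(\frac{\mu_\sigma}{\varepsilon^2}+\log\frac{1+d_\sigma}{\varepsilon p}\Big)
\]
experiments recorded to accuracy $\tau$.

\section{Optimality and an Example}
We show that neither term in Theorem~\ref{thm:main} can be removed, and then compare the methods on one family of systems.

\subsection{Lower bounds}
For Gaussian directions, the multiplicity is needed in \eqref{eq:spectral} for each individual system. Indeed, \eqref{eq:spectral} with $\varepsilon=1/2$ implies $\|W^{-1/2}\cH K_z\Omega\|_F^2\le3k/2$. The left side has mean $\tr(K_z^*\Lambda K_z)$. By the Paley--Zygmund inequality, it is at least half its mean with probability at least $1/12$. So a failure probability below $1/12$ requires $k\ge\mu_\tau^{\rm in}(\cH)/3$.

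We now allow arbitrary procedures. A procedure performs at most $k$ impulse experiments in total, forward or adjoint. It may choose the directions adaptively and at random, and it sees the entire responses. Adjoint responses are exact. Forward responses are perturbed by noise sequences that are fixed in advance, and whose joint Hankel operator has norm at most $\tau$. Since noise can be defeated by amplifying the input, we require the squared norms of the forward directions to sum to at most $2m$. This sum equals $m$ for ERA, and has mean $m$ for Algorithm~\ref{alg}.

\begin{theorem}\label{thm:lower}
Let $2\le\mu\le d$ and $\kappa\ge2$. Suppose that, for every stable system with $\mu_\tau\le\mu$ and $d_\tau\le d$, and for every admissible noise, a procedure returns an operator within $\kappa\tau$ of $\cH$ with probability at least $3/4$. Then
\[
k\gtrsim\mu+\frac{\log d}{\log\kappa}.
\]
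\end{theorem}

\begin{proof}
We draw the system and the noise from Gaussian distributions and condition on the random seed of the procedure. Each direction is then a function of the earlier responses. Consequently, the conditional law of the system given all responses is the same Gaussian law as if those directions had been fixed in advance.

\textbf{1. The multiplicity.} Let $n=\lfloor\mu\rfloor$ and $G(z)=R/z$, where $R\in\R^{n\times n}$ has independent $N(0,\gamma^2)$ entries. Use no noise. Here $\mu_\tau\le d_\tau\le n$. If $k<n$, there are unit vectors $u$ and $v$ orthogonal to all the adjoint and forward directions, respectively. Given the responses, $u^\top Rv$ is still $N(0,\gamma^2)$. The probability of success therefore tends to zero as $\gamma\to\infty$. Hence $k\ge\lfloor\mu\rfloor\geq2$. This proves the theorem if $d<16$, so assume that $d\ge16$.

\textbf{2. A family with small overlap.} Let $m=\lfloor\sqrt d\rfloor\ge4$. For each pair $\alpha=(i,j)$ with $1\le i<j\le m$, let $b_\alpha=e_i-e_j\in\R^m$. Choose poles $\lambda_\alpha\in(0,1)$ so that the unit sequences $u_\alpha=\sqrt{1-\lambda_\alpha^2}\,(1,\lambda_\alpha,\lambda_\alpha^2,\dots)$ have a Gram matrix between $I/2$ and $2I$. This can be done one pole at a time, since these sequences tend weakly to zero as the pole tends to one. The poles then have overlap at most $2$. For vectors $y_\alpha\in\R^\ell$, consider the Hankel operator
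\[
\cH=\sum_\alpha u_\alpha u_\alpha^\top\otimes y_\alpha b_\alpha^\top .
\]
It has $d_\tau\le\binom m2\le d$, and $\mu_\tau\le2$ by Proposition~\ref{prop:overlap}. The vectors biorthogonal to the $u_\alpha$ in their span have norm at most $\sqrt2$. So an estimate of $\cH$ with error $\kappa\tau$ gives estimates of all the $y_\alpha$ with error at most $\sqrt2\,\kappa\tau$.

\textbf{3. A weakly excited mode.} Collect the forward directions in $\Omega\in\R^{m\times k}$, adding zero columns if needed. Since $\|\Omega\|_F^2\le2m$, at least $m/2$ rows lie in the ball of radius $2$. Let $\delta_0\le4$ be the smallest distance between two of these rows. Comparing volumes gives $(m/2)(\delta_0/2)^k\le4^k$. Thus some $\alpha$ satisfies
\[
\|\Omega^\top b_\alpha\|\le\delta:=8(2/m)^{1/k}.
\]

\textbf{4. Finishing the proof.} Draw the $y_\alpha$ independently from $N(0,\tau^2I/(9\delta^2\ell))$. Let the noise have Hankel operator $\sum_\alpha u_\alpha u_\alpha^\top\otimes N_\alpha$, where the matrices $N_\alpha\in\R^{\ell\times k}$ have independent $N(0,\tau^2/(16\ell))$ entries. Its norm is at most $2\max_\alpha\|N_\alpha\|$, which tends to $\tau/2$ in probability as $\ell\to\infty$. So the noise is admissible with probability tending to one.

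The forward experiments reveal the corresponding columns of $y_\alpha b_\alpha^\top\Omega+N_\alpha$. The adjoint experiments reveal the components of $y_\alpha$ in at most $k$ directions. Given the responses, the remaining components are independent Gaussians, each of variance
\[
\frac{\tau^2}{\ell\,(9\delta^2+16\|\Omega^\top b_\alpha\|^2)} .
\]
For the index $\alpha$ of step 3, this is at least $\tau^2/(25\delta^2\ell)$. Among balls of a given radius, the one centered at the mean has the largest Gaussian measure. By the law of large numbers, every estimate of this $y_\alpha$ therefore has error at least $\tau/(10\delta)$, with probability tending to one. Success requires $\sqrt2\,\kappa\ge1/(10\delta)$, which gives
\[
k\ge\frac{\log(m/2)}{\log(120\kappa)} .
\]
Together with step 1, this proves the theorem.
\end{proof}

The adjoint experiments cannot be omitted in general. With forward experiments alone, the argument of step 1 shows that even the single-output systems $G(z)=b^\top/z$ require $m$ experiments.

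\subsection{A lightly damped system}\label{sec:example}
Let $A$ be $\rho=e^{-1/n}$ times the cyclic shift on $\R^n$. Its eigenvalues are $\rho$ times the $n$th roots of unity. Summing the Poisson kernel over these roots gives
\[
\nu\le n(1-\rho^2)\frac{1+\rho^n}{1-\rho^n}<5 .
\]
So for every $B$, $C$ and $\tau$, Theorem~\ref{thm:main} applies with $O(\log n)$ experiments.

Now take $B=C=\sqrt{1-\rho^2}\,I$. Both Gramians equal $I$, so $\sigma_1=\dots=\sigma_n=1$. Suppose that an error of $1/2$ is required. ERA uses $n$ experiments. The randomized SVD needs at least $n$ products, since every approximation of rank less than $n$ has error at least one. A TERA model with $m'$ input directions ignores inputs in the range of an orthogonal projector $\Pi$ of rank $n-m'$. The operator $\cH\Pi$ has rank at most $n$ and squared Frobenius norm $n-m'$. Hence the error of the model is at least $\sqrt{1-m'/n}$, and TERA needs $m'\ge3n/4$ directions, however they are chosen.

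\section{Conclusions and Future work}
Up to constant factors, the worst-case number of forward and adjoint impulse experiments needed to identify a stable system at a given tolerance is its effective multiplicity plus the logarithm of its effective rank. Gaussian directions attain this number without adaptation, and they lead to stable models that are nearly optimal in the Hankel norm. The saving is largest when there are many modes with little overlap. When the poles cluster, $\mu_\tau$ can be as large as $d_\tau$, and there may be no saving.

Several questions remain. We have not computed the constant $c_0$ or tested the algorithm numerically, and the algorithm needs an upper bound on $\mu_\tau$ and $d_\tau$ in order to choose $k$. We expect that $\varepsilon^{-6}$ in Theorem~\ref{thm:embed} can be replaced by $\varepsilon^{-2}$, but have not proved it. Finally, the lower bound concerns impulse inputs. For general input signals, the natural measure of cost is the total duration of the experiments, and its optimal order is not determined here.

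\end{document}
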